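# Stochastic dual dynamic programming can need doubly exponentially many iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic Dual Dynamic Programming (SDDP) method solves a stagewise independent multistage linear program with finitely many scenarios exactly after a finite number of iterations. We show that this number can be doubly exponential in a power of the input length, although the deterministic equivalent can be solved in singly exponential time. The result concerns the standard single-cut method, which starts from zero approximations, keeps all cuts and samples a small number of independent scenarios per iteration. It holds with high probability, for every choice of optimal primal and dual solutions of the stage problems. The examples have fixed state dimension, complete recourse and short coefficients. The optimality gap that persists in them is doubly exponentially small. When basic dual solutions are used, a counting argument gives an upper bound of the same doubly exponential order.

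*Keywords:* Stochastic programming; SDDP algorithm; Finite convergence; Cut sharing; Worst case complexity

## 1. Introduction

This paper determines how long the SDDP method of Pereira and Pinto [8] can take to solve a linear multistage stochastic program

$$
\min_{\substack{A_1x_1=b_1\\x_1\ge0}}c_1^{\mathsf T}x_1+\mathbb E\Big[\min_{\substack{B_2x_1+A_2x_2=b_2\\x_2\ge0}}c_2^{\mathsf T}x_2+\cdots+\mathbb E\Big[\min_{\substack{B_Tx_{T-1}+A_Tx_T=b_T\\x_T\ge0}}c_T^{\mathsf T}x_T\Big]\Big].\tag{1.1}
$$

The data are stagewise independent and stage $t$ has $N_t$ equally likely outcomes, as in a sample average approximation. The number of scenarios is $N=\prod_tN_t$.

With basic dual solutions and independent sampling, SDDP finds an optimal policy after finitely many iterations with probability one (Philpott and Guan [9], Shapiro [11, Proposition 3.1]). Shapiro [11, Section 5] warned that the time involved could be unrealistically large. He noted that for two stages the method is Kelley's algorithm, whose worst case is exponential in the dimension [7], and expected the multistage case to be worse.

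A natural benchmark is to write down the whole scenario tree and solve the resulting linear program. This takes time polynomial in $N$ and the length of the data [3]. SDDP was designed to avoid that cost. The question is whether it can be substantially slower.

The existing complexity theory does not answer this. Lan [5] and Zhang and Sun [13] gave iteration bounds polynomial in $1/\varepsilon$ for accuracy $\varepsilon$ and fixed state dimension. Leclère [6] proved that with random sampling such bounds are also polynomial in $T$. Barros et al. [1] gave dimension-free bounds for deterministic problems. The lower bounds of [13] use a separate outcome for each cut that is needed, so their examples grow with the number of iterations. To our knowledge no lower bound beyond a single exponential in the input length was known.

**Theorem 1.1.** *For every sufficiently large integer $r$ there is a problem (1.1) with the following properties. It has $T=2r+6$ stages, at most $500$ state variables, nonnegative costs, complete recourse and $N=2^{O(r)}$ scenarios. The numbers of variables, constraints and outcomes per stage are polynomial in $r$, and the coefficients are rational with $O(r)$ binary digits.*

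*Put $M:=2^{2^r}$. Run single-cut SDDP from zero approximations, keeping all cuts, with a fixed number $\beta\le r$ of independent forward scenarios per iteration. With probability at least $1-1/r$, whichever optimal primal and dual solutions are selected:*

*(i) the lower bound after $M$ iterations is at least $M^{-10}$ below the optimal value;*

*(ii) apart from an initial $r^{O(1)}$ iterations, none of the first $M$ iterations has an $M^{-10}$-optimal first stage solution.*

The deterministic equivalent of this problem is solvable in time $2^{O(r)}$, which is polynomial in $\log M$. Thus SDDP can be exponentially slower than enumerating all scenarios. The theorem is an analogue for SDDP of the Klee–Minty example [4], one exponential higher.

The proof has three parts. First, cut sharing between two outcomes forces the first stage solution to move in very small steps along a polygonal approximation of a parabola. Second, a scenario tree of depth $r$ can represent such an approximation with $2^{2^r}$ pieces. For this we combine the folding idea of Ben-Tal and Nemirovski [2] (see also Yarotsky [12]) with Savitch's recursive halving [10]. Third, SDDP sees the tree only through its own inexact cuts. We add outcomes that make it acquire the necessary cuts in time, without giving the first stage a shortcut.

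Section 2 describes the method and proves the upper bound. Sections 3, 4 and 5 carry out the three parts. Section 6 discusses the scope of the result.

We write $[a]_+:=\max\{0,a\}$. The norm $\|\cdot\|$ is always the maximum norm. Inequalities and minima of vectors are componentwise. Throughout, $r$ is sufficiently large, so that $M$ exceeds each quantity of order $2^{O(r)}$ that occurs.

## 2. The method and an upper bound

From now on $x_t$ denotes the *state*, that is, the quantities through which stage $t+1$ depends on stage $t$. We describe outcome $j$ of stage $t$ by a polyhedral convex cost $f_{tj}(x_{t-1},x_t)\in[0,+\infty]$. Complete recourse means that for every $x_{t-1}$ this cost is finite for some $x_t$. Auxiliary variables bring such a problem to the form (1.1). Define

$$
(\mathcal T_tU)(x):=\frac1{N_t}\sum_{j=1}^{N_t}\min_{x'}\{f_{tj}(x,x')+U(x')\}.
$$

The cost-to-go functions are $\mathcal Q_{T+1}=0$ and $\mathcal Q_t=\mathcal T_t\mathcal Q_{t+1}$. The optimal value is denoted by $\vartheta^*$.

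SDDP keeps *models* $\mathfrak Q_t$, each the maximum of zero and the cuts generated so far. The forward step solves the stage problems along the sampled scenarios, using these models, and so produces trial points $\bar x_{t-1}$. The backward step goes through $t=T,\dots,2$. At each trial point it adds to $\mathfrak Q_t$ a supporting plane of $\mathcal T_t\mathfrak Q_{t+1}$, where $\mathfrak Q_{t+1}$ is already updated. Any optimal dual solutions give such a plane. The lower bound is the optimal value of the first stage problem with the model $\mathfrak Q_2$. The models never decrease, and

$$
0\le\mathfrak Q_t\le\mathcal T_t\mathfrak Q_{t+1}\le\mathcal Q_t.\tag{2.1}
$$

A cut is *exact* if it equals $\mathcal Q_t$ at its trial point $\bar x$. We use the following observation repeatedly.

**(E)** Suppose that, within an affine subspace through $\bar x$, a convex function $U$ satisfies $\mathcal Q_t\le U$ near $\bar x$, with equality at $\bar x$. Then an exact cut at $\bar x$ supports $U$ on that subspace. If $U$ is affine near $\bar x$, the cut equals this affine function on the whole subspace.

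The finiteness argument of [9,11] gives the following bound.

**Proposition 2.1.** *Suppose that each stage has at most $n$ variables in the form (1.1) and at most $n_s$ state variables. Suppose that basic dual solutions are used and that forward solutions are chosen without knowledge of future samples. Then the expected number of iterations in which the expected cost of the current policy exceeds the lower bound is at most $TN\,2^{nN(n_s+3)^T}$.*

*Proof.* Let $K_t$ be the number of distinct cuts of $\mathfrak Q_t$ in a run, including zero. A basic dual solution at stage $t$ gives positive weight to at most $n_s+1$ cuts. It is determined by these cuts and by which of its $n$ inequality constraints are active. Hence

$$
K_t\le1+\big(2^n(K_{t+1}+1)^{n_s+1}\big)^{N_t}.
$$

The numbers $k_t:=\max\{n,\log_2(K_t+1)\}$ therefore satisfy $k_t\le N_t(n_s+3)k_{t+1}$, with $k_{T+1}=n$. Thus $K_t\le2^{nN(n_s+3)^T}$.

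By telescoping, the expected cost of the policy minus the lower bound equals $\mathbb E\sum_{t\ge2}(\mathcal T_t\mathfrak Q_{t+1}-\mathfrak Q_t)(\bar x_{t-1})$. If this is positive, some scenario has a positive term. That scenario is sampled with probability at least $1/N$, and it produces a new cut. ∎

For the problems of Theorem 1.1 this bound is $2^{2^{O(r)}}$. The two results agree up to the constant in the top exponent.

## 3. Three-stage programs

We first isolate the mechanism of slow convergence, allowing long coefficients and an exact last stage. Put

$$
h:=2^{-r-2},\quad Y:=2r+6,\quad \eta:=M^{-5},\quad \sigma_1\in[M^{-9},M^{-8}],\quad \sigma_2:=M^{-12}.
$$

Let $\Gamma:=h\mathbb Z\cap[0,M]$ and $s_n:=1+nh$. For $\zeta=(\zeta^1,\zeta^2)\in\mathbb R^5\times\mathbb R^5$ and $f\in\{1,2\}$ define

$$
P_f(\tau):=\zeta^f_1\tau^2+M^{-1}\zeta^f_2\tau+\zeta^f_3+M^{-5}\zeta^f_4+M^{-4}\zeta^f_5\tau,
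$$

$$
\ell_{f,s}(\zeta):=-P_f(s/M),\qquad \mathcal O(\zeta):=\max_{f\in\{1,2\},\,s\in\Gamma}[\ell_{f,s}(\zeta)]_+.\tag{3.1}
$$

The first stage chooses $a\in[0,1]$ at cost $\sigma_1(2-a)$. The second stage observes $f\in\{1,2\}$ and chooses $y\in[0,Y]$ at cost $\sigma_2y$. It produces the state $\zeta(f,a,y)$ given by

$$
\zeta^f=(a,-2,y,0,0),\qquad \zeta^{3-f}=(0,0,0,1-5ha/4,-a).
$$

The third stage pays $\mathcal O(\zeta)$. At this state

$$
\ell_{f,s}=\chi_s(a)-y,\qquad \ell_{3-f,s}=\eta\big(a(s+5h/4)-1\big),\tag{3.2}
$$

where $\chi_s(a):=M^{-2}(2s-as^2)$. For $a>0$ we have $\chi_s(a)=M^{-2}\big(1/a-a(s-1/a)^2\big)$.

The two outcomes therefore read the same cut differently. For outcome $f$, the largest $\ell_{f,s}$ is the one with $s$ nearest to $1/a$. For the other outcome, this cut asks that $1/a$ be increased slightly beyond $s$.

Suppose that the third stage model contains the cuts $\ell_{f,s}$ with $s\in\Gamma_f\subset\Gamma$, $f=1,2$. Put

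$$
\varphi_f(a):=\eta\,[a(\max\Gamma_f+5h/4)-1]_+,
$$

with $\varphi_f:=0$ if $\Gamma_f$ is empty. For $a\in[0,2]$ the optimal value of outcome $f$ under this model is

$$
(1-\sigma_2)\varphi_{3-f}(a)+\sigma_2\max\Big\{\varphi_{3-f}(a),\max_{s\in\Gamma_f}\chi_s(a)\Big\}.\tag{3.3}
$$

Consequently the first stage cost plus $\mathcal T_2\mathfrak Q_3$ has, on $[0,2]$, the form

$$
L(a)+\rho\big(\varphi_1(a)+\varphi_2(a)\big)+H(a).\tag{3.4}
$$

Here $L$ is affine with slope $-\sigma_1$, $\rho\in[M^{-1},1]$, and $H$ is convex with $0\le H\le\sigma_2Y$.

**Lemma 3.1.** *Let $n\le M$, $\Gamma_1,\Gamma_2\subset\{s_0,\dots,s_{n-1}\}$, $0<a\le1$ and $|1/a-s_n|<h/3$. If $y$ is optimal for outcome $f$ under the model, then $\mathcal O=\ell_{f,s_n}$ in a neighborhood of $\zeta(f,a,y)$.*

*Proof.* For $s\in\Gamma\setminus\{s_n\}$,

$$
\chi_{s_n}(a)-\chi_s(a)\ge aM^{-2}\big((2h/3)^2-(h/3)^2\big)\ge h^2/(3M^3).
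$$

Also $\chi_{s_n}(a)\ge h^2/(3M^3)$. Since $\sigma_2>0$, we have $y\le\max\{0,\max_{s\in\Gamma_f}\chi_s(a)\}$. Hence $\ell_{f,s_n}\ge h^2/(3M^3)$. By (3.2) every $\ell_{3-f,s}$ is at most $\eta M=M^{-4}$, which is smaller. So $\ell_{f,s_n}$ is positive and is the unique largest term of (3.1). ∎

Call an iteration *advancing* if it changes the sets $\Gamma_f$. Let $\psi$ denote the first stage cost plus $\mathfrak Q_2$. The next lemma uses only the form (3.4), so it also applies in Section 5.

**Lemma 3.2.** *Suppose that at some moment $\Gamma_1=\Gamma_2=\emptyset$ and $\psi\ge L$ on $[0,1]$. Suppose that from then up to the current iteration the form (3.4) holds with fixed $L$ and $\rho$, and that the $i$th advancing iteration adds just $s_{i-1}$ to one or both sets. Let $n\le M$ be the number of advancing iterations so far. Then every minimizer $a$ of $\psi$ on $[0,1]$ satisfies*

$$
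|1/a-s_n|<h/3.\tag{3.5}
$$

*If, moreover, the true first stage objective has the form (3.4) with the same $L,\rho$ and with $\Gamma_1=\Gamma_2=\Gamma$, then $\min\psi\le\vartheta^*-M^{-10}$ and $a$ is not $M^{-10}$-optimal.*

*Proof.* Put $K_n:=s_n+h/4=s_{n-1}+5h/4$, so that $1\le K_n\le M/4$. Both $\varphi_f$ vanish at $1/K_n$. By (2.1),

$$
\min\psi\le L(1/K_n)+\sigma_2Y.\tag{3.6}
$$

If $a\le1/(s_n+h/3)$, then $\psi(a)\ge L(1/K_n)+\sigma_1h/(12M^2)$, which exceeds the right side of (3.6). Since $a\le1$, this proves (3.5) for $n=0$.

Let $n\ge1$ and proceed by induction. Consider the first stage cut of the $n$th advancing iteration, with trial point $a'$. We have $K_{n-2}<1/a'<K_n$. One of the functions $\varphi_f$ equals $\eta(aK_n-1)$ near $a'$. The other contributes $\lambda\eta(aK-1)$ to the cut, where $\lambda\in[0,1]$, and $\lambda>0$ is possible only for $K\in\{K_{n-1},K_n\}$.

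Since $1/M\le a'\le1$, any supporting line of $H$ at $a'$ is at least $-\sigma_2YM$ on $[0,1]$. Thus, from that iteration on,

$$
\psi(a)\ge L(a)+\rho\eta(1+\lambda)(a\bar K-1)-\sigma_2YM,
$$

where $\bar K:=(K_n+\lambda K)/(1+\lambda)\ge s_n-h/4$. For $a\ge1/(s_n-h/3)$ we have $a\bar K-1\ge h/(12M)$. Moreover

$$
\rho\eta h/(12M)>\sigma_1+\sigma_2Y(M+1).
$$

So $\psi(a)$ again exceeds the right side of (3.6), and (3.5) follows.

For the last assertion, note that $\vartheta^*\le L(0)+\sigma_2Y$. For $a\ge2/M$ the true objective is at least $L(1)+2\rho\eta>\vartheta^*+M^{-10}$. This covers the point in (3.5), and it shows that $\vartheta^*\ge L(2/M)$. Together with (3.6) we get $\vartheta^*-\min\psi\ge2\sigma_1/M-\sigma_2Y\ge M^{-10}$. ∎

**Remark 1.** In the three-stage problem every iteration is advancing, by Lemma 3.1. Hence SDDP needs more than $M$ iterations for every sampling sequence. The coefficients, however, have order $\log M=2^r$ digits. The next two sections reproduce this behavior with an input of length polynomial in $r$.

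## 4. Long recursions on a short tree

### 4.1. Folding

Identify $q\in\mathbb R^3$ with the polynomial $q(\tau)=q_1(1-\tau)^2+2q_2\tau(1-\tau)+q_3\tau^2$. The polynomials $1,\tau,\tau^2$ then have coordinates in $[0,1]$. For $m\ge1$ and an *index* $0\le j<2^m$ let

$$
(S_{m,j}q)(\tau):=\begin{cases}q(2^{-m}(j+\tau)),&j\text{ even},\\ q(2^{-m}(j+1-\tau)),&j\text{ odd}.\end{cases}
$$

These are stochastic matrices. Define the concave monotone map

$$
F(q):=\min\{S_{1,0}q,S_{1,1}q\}=\Big(\min\{q_1,q_3\},\ \frac{q_2+\min\{q_1,q_3\}}2,\ \frac{q_1+2q_2+q_3}4\Big).
$$

**Lemma 4.1.**

*(a) $F^m(q)=\min_jS_{m,j}q$, and one index attains the minimum in all three components.*

*(b) For $j<2^{2m}$ there are indices $j',j''\le j$ with $S_{2m,j}=S_{m,j''}S_{m,j'}$.*

*(c) $(F^m(q))_1$ is the minimum of $q$ over the multiples of $2^{1-m}$ in $[0,1]$.*

*(d) Suppose $q$ is strictly convex with minimizer in $2^{-m}(j,j+1)$. For all $l$ and $j'$, either $S_{m,j'}$ and $S_{m,j}$ have the same row $l$, or $(S_{m,j'}q)_l>(S_{m,j}q)_l$.*

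*Proof.* Substitution gives $S_{k,j''}S_{m,j'}=S_{m+k,j}$. Here $j=2^kj'+j''$ for even $j'$, and $j=2^kj'+2^k-1-j''$ for odd $j'$. In both cases $j',j''\le j$, which proves (b).

The vector $F(q)$ equals $S_{1,0}q$ or $S_{1,1}q$. Hence $F^m(q)$ equals some $S_{m,j}q$, and by monotonicity it is at most each of them. This is (a).

Let $\alpha$ be the leading coefficient of $q$. The components of $S_{m,j}q$ are, in order, the value of $q$ at the even endpoint of $2^{-m}[j,j+1]$, its value at the midpoint minus $\alpha4^{-m-1}$, and its value at the odd endpoint. This gives (c). Under the assumption of (d), these are the unique even point, midpoint and odd point nearest to the minimizer. ∎

For $p=(q,z)\in\mathbb R^4$ define

$$
G_{m,j}p:=\big(S_{m,j}(q+2^{-m}z\tau),\,2^{-m}z\big),\qquad \Phi_m(p):=\min_jG_{m,j}p.
$$

The matrices $G_{m,j}$ are nonnegative with row sums at most $2$. A *register* is a pair $(p,w)\in\mathbb R^4\times\mathbb R^4$. Its *violation* is

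$$
V_m(p,w):=\max_l\,[(w-\Phi_m(p))_l]_+.
$$

Put $R:=4r+14$. A register is *admissible* if $\|q\|+|z|\le R$. In that case $\|\Phi_m(p)\|\le R$.

### 4.2. Circuits

Let $C:=20$ and $\kappa:=4^C$. A *circuit* with input $\zeta$ consists of the following data.

- Linear maps $W_c(\zeta,w^1,\dots,w^{c-1})\in\mathbb R^4$, one for each *gate* $c=1,\dots,C$. Their coefficients on the $w$'s are nonnegative, with row sums at most $2$. Unused gates have $W_c=0$.
- A nonnegative polyhedral convex function $\Omega(\zeta,w^1,\dots,w^C)$, nonincreasing and $1$-Lipschitz in the $w$'s.

For given $m$, the *evaluation* of the circuit sets $p^c=W_c$ and $w^c=\Phi_m(p^c)$ successively. The resulting $\Omega$ is the *value* of the circuit. Given indices $j_1,\dots,j_C$, let $\hat w$ denote the outputs obtained when gate $c$ uses $G_{m,j_c}$ instead of $\Phi_m$. By Lemma 4.1(a), the evaluation is of this form for suitable indices.

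For a vector $v=(p^c,w^c)_{c\le C}$ of registers put

$$
\mu(\zeta,v):=\Omega(\zeta,w)+\kappa\max_c\|p^c-W_c(\zeta,w)\|.
$$

**Lemma 4.2.** *For all $v$ and all indices,*

$$
\Omega(\zeta,\hat w)\le\mu(\zeta,v)+\kappa\max_{c,l}\,[(w^c-G_{m,j_c}p^c)_l]_+.
$$

*Proof.* Let $\delta_1$ be the last maximum and let $\delta_2:=\max_c\|p^c-W_c\|$. By induction each component of $w^c-\hat w^c$ is at most $E_c$, where $E_0=0$ and $E_c=\delta_1+2\delta_2+4E_{c-1}$. Since $E_C\le\kappa(\delta_1+\delta_2)$, the properties of $\Omega$ give the claim. ∎

The *doubling circuit* takes a register $((q,z),w)$ as input. Its three gates and its output function are

$$
W_1=(0,z),\quad W_2=(q,w^1_4),\quad W_3=(w^2_{1:3},0),\quad \Omega=\max_l\big[\big(w-(w^3_{1:3},w^2_4)\big)_l\big]_+.
$$

Its value is $V_{2m}$. If its input is admissible, so are all registers of its evaluation. With the indices $(0,j',j'')$ of Lemma 4.1(b), we have $(\hat w^3_{1:3},\hat w^2_4)=G_{2m,j}(q,z)$.

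### 4.3. Libraries

Put $m_i:=2^i$, so that $2^{m_r}=M$. A *library* is a block of $r+2$ stages, denoted $\langle r\rangle,\dots,\langle0\rangle,\langle-1\rangle$ in order of time. It computes the value, for $m=m_r$, of a given *head circuit*.

Stage $\langle r\rangle$ proposes an evaluation of the head circuit. Each later stage checks the registers proposed before it. The registers chosen at stage $\langle i\rangle$ are said to have *level* $i$. We also allow them to be prescribed from outside, through a list of *loaders* $\nu=1,\dots,\bar\nu$, with $\bar\nu$ polynomial in $r$. Each loader has a level, and each level has a loader. Loaders are numbered in order of nondecreasing level, and $\nu_i$ is the first one of level $i$.

Besides registers, the state contains a scalar $d$ and a vector $\theta=(\bar v,t_1,t_2)\in\mathbb R^{8C+2}$. The vector $\theta$ is passed on unchanged. Choose an integer $D=O(r)$ with $D\ge2R+2$, such that $V_1$ and the functions $\mu$ of the circuits in use are at most $D/2$ whenever their arguments have norm at most $R+1$. Put

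$$
\bar D:=(2\bar\nu+1)D,\qquad e_i(\theta):=D(2\nu_i-2t_1-1),\qquad b_\nu(\theta):=2\bar D(\nu^2-2\nu t_1+t_2).
$$

For $i\ge0$, stage $\langle i\rangle$ receives $d$ and chooses $v\in[-R,R]^{8C}$ and a new value $d'\in[0,\bar D]$. It pays

$$
\lambda_i[\mu(\zeta,v)-d]_++\Lambda_i\Big([d'-d]_++[e_i-d']_++\sum_{\nu\text{ of level }i}\big[\|(v-\bar v,d')\|-b_\nu\big]_+\Big).\tag{4.1}
$$

For $i=r$, $\mu$ belongs to the head circuit and $\zeta$ is the input of the library. For $i<r$, $\mu$ belongs to the doubling circuit and $\zeta$ is one of the $C$ registers of level $i+1$, selected uniformly at random. Stage $\langle-1\rangle$ makes no decision and pays $\omega_0\sum_c[V_1(v^c)-d]_+$. The weights are

$$
\lambda_r:=1,\qquad \omega_i:=\kappa\lambda_i,\qquad \lambda_{i-1}:=C\omega_i.
$$

Write $\mathcal U_i(v,d,\theta)$ for the cost-to-go after stage $\langle i\rangle$, and $\mathcal U_{r+1}(\zeta,d,\theta)$ for the cost-to-go at the entrance. Their models are $\mathfrak U_i$.

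The pair $(v,d)$ affects only the cost of the next stage. We can therefore choose integers $\Lambda_0,\Lambda_1,\dots$, all of order $2^{O(r)}$, with $\Lambda_i$ strictly larger than the global Lipschitz constant of $\mathcal U_i$ in $(v,d)$. Every cut is a global minorant, so the same Lipschitz bound holds for $\mathfrak U_i$.

We use three kinds of entrance *settings*, all with $t_2=t_1^2$.

- *Normal:* $t_1=\bar\nu+1$, $d=0$, $\bar v=0$.
- *Off:* $t_1=0$, $d=\bar D$, $\bar v=0$.
- *Loader $\nu$:* $t_1=\nu$, $d=\bar D$, and $\bar v$ is a vector of registers with $\|\bar v\|<R$.

The *piece* $(i,c,j,l)$ is *stored* if

$$
\mathfrak U_i(v,0,\theta)\ge\omega_i(w^c-G_{m_i,j}p^c)_l\quad\text{for all }v,\theta.
$$

Index $j$ is stored at level $i$ if this holds for all $c$ and $l$. At level $i$ we refer only to indices $j<2^{m_i}$.

**Lemma 4.3.**

*(a) Let $0\le i\le r$, let the registers of $v$ be admissible, and let $\|\bar v\|\le R$. Suppose $e_k\le0$ for $k<i$, and $b_\nu\ge\bar D$ for all loaders of level below $i$. Then $\mathcal U_i(v,0,\theta)\le\omega_i\sum_cV_{m_i}(v^c)$.*

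*(b) If $i=0$, or if all indices up to $j$ are stored at level $i-1$, then $(\mathcal T\mathfrak U_{i-1})(v,0,\theta)\ge\omega_i(w^c-G_{m_i,j}p^c)_l$ for all $v,\theta,c,l$.*

*(c) In the normal setting, $\mathcal T\mathfrak U_r\ge\Omega(\zeta,\hat w)$ for any indices stored at level $r$. Moreover $\mathcal U_{r+1}$ equals the value of the head circuit, provided that the registers of its evaluation are admissible.*

*(d) In the setting of a loader of level $i$, with $\|\zeta\|\le R$ and admissible registers $\bar v^c$, we have $\mathcal U_{r+1}\le\omega_i\sum_cV_{m_i}(\bar v^c)$.*

*(e) Take two entrance states with $\|\zeta\|\le R$, which are not both normal and do not belong to the same loader. Then $\mathcal U_{r+1}$ vanishes at their midpoint.*

*Proof.* (a) At every later stage choose the evaluation of the circuit and $d'=0$. The new registers are admissible and have no violation. Only the first stage after $\langle i\rangle$ pays anything, and its expected cost is the stated sum.

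(b) For $i=0$ this follows from the cost of stage $\langle-1\rangle$. For $i\ge1$ consider the outcome that selects register $c$. Since $d=0$, the penalty $\Lambda_{i-1}d'$ outweighs any decrease of the model caused by $d'>0$. Apply Lemma 4.2 with the stored indices $(0,j',j'')$, and index $0$ at the unused gates. Since $\omega_{i-1}=\kappa\lambda_{i-1}$, this outcome has value at least $\lambda_{i-1}(w^c-G_{m_i,j}p^c)_l$. It has probability $1/C$, and the other outcomes have nonnegative value.

(c) The first assertion follows in the same way from Lemma 4.2. By induction, the argument for (b) shows that the true functions satisfy the inequalities of all pieces. So $\mathcal U_{r+1}$ is at least the value of the circuit. The reverse inequality follows from (a).

(d) Keep $d'=\bar D$ before stage $\langle i\rangle$, and choose $(\bar v,0)$ there. These stages cost nothing, and (a) applies.

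(e) At the midpoint, $d\ge\bar D/2\ge D$, every $e_k\le d$ and every $b_\nu\ge\bar D$. Choosing $v=0$ and $d'=d$ at each stage costs nothing. ∎

A loader is associated with a register $c$ and a row $l$. Its *target* $\bar v(\alpha,u,y)$ is defined by

$$
p^c=(\alpha\tau^2,-2\alpha u),\qquad w^c_l=1-y,\qquad w^c_{l'}=1-R\quad(l'\ne l).
$$

All other registers have $p=0$ and $w=(-1,-1,-1,-1)$. The target is affine in $(\alpha,\alpha u,y)$. For a loader of level $i$ write

$$
\Delta_j:=1-y-(G_{m_i,j}p^c)_l.
$$

**Lemma 4.4.** *Suppose a forward pass enters the library with $\|\zeta\|\le R$, in the setting of a loader of level $i$. Let its target satisfy $0<\alpha\le2$, $\alpha+2\alpha u\le R-2$, $0\le y\le Y$ and $u\in(j,j+1)$, where $0\le j<2^{m_i}$. If $i\ge1$, suppose all indices up to $j$ are stored at level $i-1$. Then:*

*(a) the cut generated for $\mathfrak U_{r+1}$ is exact, with value $\omega_i[\Delta_j]_+$, and $\mathcal U_{r+1}\le\omega_i[\Delta_j]_+$ for nearby targets;*

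*(b) if $\Delta_j>0$, the piece $(i,c,j,l)$ is stored after the backward step;*

*(c) $\Delta_j>0$ when $y=0$.*

*Proof.* Write $m=m_i$. The polynomial $\alpha\tau^2-2^{1-m}\alpha u\tau$ has its minimum at $2^{-m}u$. On $2^{-m}[j,j+1]$ it is less than $\alpha4^{-m}\le1/2$. The fourth component of $G_{m,j}p^c$ is negative. This proves (c).

All components of $\Phi_m(p^c)$ are at least $-\alpha u>1-R$. Together with Lemma 4.1(d), this shows that near the target

$$
\sum_{c'}V_m(v^{c'})=[(w^c-G_{m,j}p^c)_l]_+.\tag{4.2}
$$

Lemma 4.3(d) now gives the upper bound in (a).

Consider the forward pass. At a stage $\langle k\rangle$ with $k>i$ we have $e_k\ge D$, and inductively $d\ge e_k+2D$. The first term of (4.1) and the sum over loaders vanish for all decisions. By the choice of $\Lambda_k$, every optimal decision has $d'\in[e_k,d]$. This continues the induction, because $e_k\ge e_{k-1}+2D$.

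At stage $\langle i\rangle$ we have $d\ge D$, $e_i<0$, and $b_\nu=0$ for the current loader. The other loader terms vanish. By the choice of $\Lambda_i$, the unique optimal decision is $(\bar v,0)$, whatever the model is.

Now consider the backward pass. By Lemma 4.3(a), (b) and (4.2), the cut for $\mathfrak U_i$ is exact with value $\omega_i[\Delta_j]_+$. The assumptions of Lemma 4.3(a) hold in a neighborhood of $(\bar v,\theta)$. If $\Delta_j>0$, observation (E) on the subspace $d=0$ therefore proves (b).

The next cut, for $\mathfrak U_{i+1}$, has the same value, since the decision at stage $\langle i\rangle$ is forced. Suppose the cut for $\mathfrak U_k$ has this value, where $i<k\le r$. For $(v,d)$ near its trial point, one can keep $d'=\min\{d,\bar D\}$ until stage $\langle i\rangle$ and choose $(\bar v,0)$ there. Thus $\mathcal U_k\le\omega_i[\Delta_j]_+$ nearby. So the cut is exact, and by (E) it does not depend on $(v,d)$.

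It follows that the cut for $\mathfrak U_{k+1}$ has value at least $\omega_i[\Delta_j]_+$. By the same policy its value is no larger. Induction up to $r+1$ proves (a). ∎

**Remark 2.** A library may carry further state variables unchanged and be followed by stages that depend only on those variables. The true costs of the two blocks then add. We need two facts about this situation.

First, in the off setting, an exact cut at the exit of the library is followed by exact cuts at all of its stages. Indeed, as in the last proof, the forward pass has $d'\in[e_k,d]$ with $e_k\ge D$ at every stage. The library's own cost-to-go therefore vanishes near every trial point. By (E), an exact cut does not depend on the library's variables, and hence the preceding cut is exact too.

Second, suppose the later cost-to-go equals an affine function $\gamma$ of the carried variables near the trial points, and that all models from the entrance to the exit are at least $\gamma$. Subtract $\gamma$ from all these functions and cuts. Then (2.1) and the Lipschitz bounds remain valid, and the true functions are locally independent of the carried variables. The proofs above apply unchanged, with those variables regarded as part of $\theta$.

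## 5. Multistage programs

### 5.1. The problem

Stages 1 and 2 are followed by two libraries, I and II. This gives $T=2r+6$.

The head circuit of library I has input $\zeta\in\mathbb R^{10}$ and value $\mathcal O(\zeta)$. A gate with input $(0,z)$ has fourth output $z/M$. For each $f$, chains of five and four such gates produce $w'=M^{-5}\zeta^f_4$ and $w''=M^{-4}\zeta^f_5$. A tenth gate has input

$$
q=\zeta^f_1\tau^2+\zeta^f_3+w'+w''\tau,\qquad z=\zeta^f_2,
$$

so its first three outputs are $F^{m_r}(P_f)$. Set

$$
\Omega:=\max_{c\in\{10,20\}}\big[-\big(F^{r+3}(w^c_{1:3})\big)_1\big]_+.
$$

Since $F$ is concave and monotone, $\Omega$ has a linear programming description of size $O(r)$. By Lemma 4.1(c) the value of the circuit is $\mathcal O$. If the tenth gates use index $\lfloor s\rfloor$ and all other gates use index $0$, then

$$
\Omega(\zeta,\hat w)\ge\ell_{f,s}(\zeta),\qquad s\in\Gamma,\ s<M.\tag{5.1}
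$$

Library II supplies the small costs of Section 3. Its input $g\in\mathbb R^2$ and its setting are carried through library I. Its head circuit is a chain of twelve gates with $q=0$. The first has $z=-g_2$, the fifth has $z=w^4_4-g_1$, and each of the others takes the preceding fourth output. With $\Omega:=[-w^{12}_4]_+$, the value is $[\gamma(g)]_+$, where

$$
\gamma(g):=M^{-8}g_1+\sigma_2g_2.
$$

This value is attained with index $0$ at every gate.

The first stage chooses $a\in[0,1]$. The second stage observes one of the *nodes* in Table 1. At nodes of types 4 and 5 it chooses $y\in[0,Y]$. It then produces the state shown. Neither stage has a cost.

**Table 1.** Nodes of the second stage. Here $0\le i\le r$, $1\le c\le C$ and $1\le l\le4$. A triple $(\alpha,u,y)$ stands for a separate loader of level $i$, with register $c$, row $l$ and that target. The input of library I is $\zeta(f,a,y)$ for type 5 and $0$ otherwise.

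| Type | One node for each | Library I | Library II | $g$ | Copies |
|---|---|---|---|---|---|
| 1 | $(i,c,l)$ | off | $(1,\frac12,0)$ | $0$ | $Z^3$ |
| 2 | (single node) | off | normal | $(2-a,0)$ | $Z^2$ |
| 3 | $(i,c,l)$ and index $j\le r+1$ | $(1,j+\frac12,0)$ | normal | $(2-a,0)$ | $Z$ |
| 4 | $(i,c,l)$ | $(a,\frac1a+r-i+1+\frac h2,y)$ | normal | $(2-a,y)$ | $1$ |
| 5 | $f\in\{1,2\}$ | normal | normal | $(2-a,y)$ | $1$ |

There are $n_0=O(r^2)$ distinct nodes, and we take $Z:=4r^2n_0^2$. All copies are equally likely, so $N_2$ is polynomial in $r$.

For type 4 the product $\alpha u$ is affine in $a$. Hence every state in the table is affine in $(a,y)$, and is defined for all real $a$. By the *states of a node* we mean those with $a\in[-1,2]$ and $y\in[0,Y]$. They satisfy $\|\zeta\|,\|g\|,\|\bar v\|<R$. The evaluations of the head circuits at and near these states are admissible.

The state is largest inside library I. There it consists of $160$ register coordinates, two settings of $163$ coordinates each, and $g$, which makes $488$ in total. Every stage after the second has at most $C$ outcomes. The remaining size, sign and recourse claims of Theorem 1.1 are immediate from (4.1).

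### 5.2. Proof of Theorem 1.1

*Step 1: the sampling event.* Form a list consisting of the nodes of type 1 in order of increasing level, then the node of type 2, then the nodes of type 3 in order of increasing level. Wait for its entries to be sampled one after another, in distinct iterations. The *initial phase* ends when the list is completed.

We require that, while we wait for an entry, no node with fewer copies is sampled, up to and including the iteration in which the entry appears. For one entry this fails with probability at most $\beta n_0/Z$. The total failure probability is at most $1/(4r)$. We also require the initial phase to last at most $4rn_0N_2$ iterations. By Markov's inequality this fails with probability at most $1/(4r)$.

After the initial phase, let $n$ count the completed iterations that sampled a node of type 5. *Epoch* $J\ge1$ consists of the iterations that start with $\lfloor s_n\rfloor=J$. It contains $1/h$ iterations sampling type 5. We require every node of type 4 to be sampled in each of the first $M$ epochs.

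A given node of type 4 is as likely as each of the two nodes of type 5. So it misses an epoch with probability at most $(2/3)^{1/h}\le M^{-2}$. The last requirement therefore fails with probability at most $n_0/M$.

All three requirements hold with probability at least $1-1/r$. They concern only the samples. We assume them from now on.

*Step 2: the small costs are learned.* By Lemma 4.4, the listed passes of type 1 store index $0$ at every level of library II. By Remark 2 their cuts are exact all the way back to stage 3. Thus the model values of these nodes equal their true values, which are constants, from then on.

At the first pass of type 2 we have $g_1\ge1$. By Lemma 4.3(c) and (E), the cut at the entrance of library II is exact, and equals $\gamma(g)$ when library II is normal. By Remark 2 and (E), the same holds for the cuts of this pass throughout library I.

For the rest of the proof we restrict the functions of library I to the normal setting of library II and subtract $\gamma(g)$, as in Remark 2. We call these the *reduced* functions. The reduced models are nonnegative. A node of type 2–5 now pays $M^{-8}(2-a)+\sigma_2y$ plus the reduced model at its state, with $y=0$ for types 2 and 3.

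*Step 3: different nodes do not interfere.* We claim that a stage 3 cut generated at one node is at most $\gamma(g)$ at all states of any other node of type 2–5, unless both nodes have type 5.

Let $\ell$ be the cut, $x'$ its trial point, and $x$ a state of the other node. Then

$$
\ell(x)\le2\mathcal Q_3\big(\tfrac12(x+x')\big)-\ell(x').
$$

If $x'$ belongs to type 1, Lemma 4.3(e) applies to both libraries, so the midpoint has zero cost. Since $\ell(x')\ge0$, we get $\ell(x)\le0\le\gamma(g)$.

Otherwise $\ell(x')\ge\gamma(g')$ by Steps 1 and 2. Lemma 4.3(e), applied to library I, shows that the midpoint costs $\gamma(\frac12(g+g'))$. Again $\ell(x)\le\gamma(g)$.

*Step 4: the first stage objective.* By Lemma 4.4, the listed passes of type 3 store all indices up to $r+1$ at every level of library I. Their cuts are exact. By (E), the reduced model at each such node equals its true reduced cost, which is constant in $a$, from then on.

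No node of type 4 or 5 is sampled in the initial phase. By Step 3, at the end of this phase the reduced model vanishes at the states of types 2, 4 and 5. Hence $\mathcal T_2\mathfrak Q_3$ is an affine function $L$ on $[-1,2]$. Its slope is $-\sigma_1$, where $\sigma_1$ is $M^{-8}$ times the total probability of types 2–5. Thus $\sigma_1\in[M^{-9},M^{-8}]$. The last backward step of the initial phase adds the cut $L$ to $\mathfrak Q_2$.

For type 4 and $a\in[0,2]$, we have $\alpha u\le Y-1$, so the target with $y=Y$ has no violation. By Lemma 4.3(d), such a node contributes, in addition to $M^{-8}(2-a)$, a convex function with values in $[0,\sigma_2Y]$. This holds both for the models and for the true functions.

At type 5 the true reduced cost is $\mathcal O$, by Lemma 4.3(c). So by (3.3) the true first stage objective has the form (3.4), with $\Gamma_1=\Gamma_2=\Gamma$ and $\rho=(1-\sigma_2)/N_2$. By Step 3, $\mathcal T_2\mathfrak Q_3$ also has the form (3.4), as long as the reduced cuts generated at type 5 equal functions $\ell_{f,s}$ in the normal setting.

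*Step 5: induction over the iterations.* We prove that the following statements hold after the initial phase and through iteration $M$.

- **(A)** In the normal setting, the reduced cut generated at node $f$ of type 5 equals $\ell_{f,s_n}$, where $n$ is the count at the start of that iteration.
- **(B)** At the start of epoch $J$, all indices up to $J+r-i$ are stored at level $i$ of library I, for every $i$.
- **(C)** Suppose a node $(i,c,l)$ of type 4 is sampled in epoch $J$, and $j:=J+r-i+1<2^{m_i}$. Then the piece $(i,c,j,l)$ is stored after that iteration. On the states of this node, its reduced stage 3 cut is a nonnegative multiple of the affine function $\Delta_j(a,y)$.

Step 4 gives (B) for $J=1$. Consider an iteration in epoch $J$, and assume the statements so far. By (A) and Step 4, Lemma 3.2 applies, so the first stage solution satisfies (3.5).

Suppose node $f$ of type 5 is sampled. By (A) and Step 3, its reduced model is the model of Section 3. Lemma 3.1 shows that the true reduced cost equals $\ell_{f,s_n}$ near the trial point, within the normal setting. By (B), indices $0$ and $J$ are stored at level $r$. By Lemma 4.3(c) and (5.1), the new cut is exact. Observation (E) gives (A).

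Suppose a node of type 4 as in (C) is sampled. Since $J\le s_n\le J+1-h$, (3.5) gives

$$
u=1/a+r-i+1+h/2\in(j,j+1).
$$

If $i\ge1$, then by (B) all indices up to $J+r-(i-1)=j$ are stored at level $i-1$. Hence Lemma 4.4 applies. Its part (a) and observation (E) give the asserted form of the cut.

It remains to show that the piece is stored. Suppose it was not stored before. By Step 3 and (C), the reduced model at this node is the maximum of zero and nonnegative multiples of functions $\Delta_{j'}$ whose pieces are already stored. Row $l$ of each such $G_{m_i,j'}$ therefore differs from row $l$ of $G_{m_i,j}$. By Lemma 4.1(d), $\Delta_{j'}(a,0)<\Delta_j(a,0)$. By Lemma 4.4(c), $\Delta_j(a,0)>0$. Since $y$ has positive cost $\sigma_2$, every optimal $y$ satisfies

$$
y\le\max\big\{0,\max_{j'}\Delta_{j'}(a,0)\big\}<\Delta_j(a,0).
$$

Thus $\Delta_j(a,y)>0$, and Lemma 4.4(b) shows that the piece is stored. This proves (C). Every node of type 4 is sampled during epoch $J$, so (C) gives (B) for $J+1$.

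This completes the induction. The assumptions of Lemma 3.2 hold from the end of the initial phase through iteration $M$. Its last assertion gives parts (i) and (ii) of Theorem 1.1. ∎

## 6. Discussion

Theorem 1.1 and Proposition 2.1 show that the "sufficiently large" number of iterations in [11, Proposition 3.1] is doubly exponential in the worst case. No rule for choosing among optimal solutions changes this, because the event in Step 1 depends only on the samples.

The theorem also limits bounds in terms of accuracy. In the example the reachable states have norm polynomial in $r$, and the cost-to-go functions have Lipschitz constants $2^{O(r)}$. Accuracy below $\varepsilon=M^{-10}$ requires more than $\varepsilon^{-1/10}$ iterations. So for $c<1/10$ there is no iteration bound of the form $2^{\mathrm{poly}(\text{input length})}\varepsilon^{-c}$, even in fixed state dimension. In particular there is no linear convergence rate with singly exponential constants.

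The persisting gap is very small, and it has to be. For singly exponential Lipschitz constants, diameters and inverse accuracy, the bounds of [5,6,13] are singly exponential. Our result concerns exact and high accuracy solution. It does not show that SDDP is slow at the tolerances used in applications. We have not tried to reduce the state dimension.

Cut sharing, which makes the iterations of SDDP cheap, is also the cause of the slow convergence here. By (3.2), a cut generated at one outcome changes the other outcome just enough to move the first stage solution by one grid step. At the new point there is always a nearby cut that is more violated than the cut needed to finish.

We have not treated multi-cut, regularized or cut-deleting variants of the method. The construction also uses randomness in an essential way. Whether nested decomposition of a deterministic linear program can take doubly exponentially many iterations remains open.
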